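# Lot sizing with inventory and backlogging gains

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the single item constant capacity lot sizing problem in which inventory and backlog are subject to gains $\mu$ and $\eta$ that are the same in every period. The complexity of the problem, with nonnegative costs, is determined for every fixed pair of positive rational gains with $\mu\eta\neq1$. The problem is polynomially solvable if one gain is at least $2$ and the other is at most $1/2$. For every other such pair it is NP-hard, even with Wagner-Whitin costs. The same boundary separates small formulations from large ones. On the easy side, the setup vectors that are feasible at full capacity are described by one knapsack inequality. On the hard side, they can require $2^{\Omega(n)}$ inequalities in the $n$ setup variables, and their convex hull can have extension complexity $2^{\Omega(n/\log n)}$. It is also shown that Waterer's scaling transformation, which removes the gains when $\mu\eta=1$, extends to no other pair of gains.

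**Key words:** Lot sizing, backlogging, inventory gains, generalized networks, computational complexity, extended formulations.

## 1 Introduction

In the single item lot sizing problem with backlogging, the demands of $n$ periods must be met at minimum setup, production, holding and backlogging cost. In the classification of Wolsey (2002), the problem is denoted LS-C-B when the production capacities vary and LS-CC-B when they are constant. The former is NP-hard (Bitran and Yanasse, 1982). The latter is polynomially solvable (Florian and Klein, 1971; Van Vyve, 2003).

Waterer (2006) generalized these problems by allowing gains. A unit held at the end of period $t$ becomes $\mu_t$ units in period $t+1$, and a unit available in period $t+1$ settles $\eta_t$ units of the shortage in period $t$. He showed that, without backlogging, the gains can be removed by scaling. The same scaling works with backlogging if $\mu_t\eta_t=1$ in every period, and he left open whether it extends to general gains. The condition $\mu_t\eta_t=1$ is restrictive. It fails if the item decays while unfilled orders stay on the books ($\mu_t<1$, $\eta_t=1$). It also fails if the item keeps while a share of the waiting orders is cancelled ($\mu_t=1$, $\eta_t>1$).

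This paper considers the constant capacity problem LS-CC-{B,G} in which $\mu_t=\mu$ and $\eta_t=\eta$ are fixed positive rationals, not part of the input, with $\mu\eta\neq1$. The gains are called *extreme* if one is at least $2$ and the other is at most $1/2$, and *moderate* otherwise. It is shown that the scaling extends to none of these pairs, that the problem is NP-hard for every moderate pair, and that with nonnegative costs it is polynomially solvable for every extreme pair. In particular, if one gain equals one, then the problem is NP-hard unless the other also equals one. For moderate gains the hardness is accompanied by unconditional lower bounds on the size of formulations.

The closest earlier result is Theorem 1 of Waterer (2006), that constant capacity lot sizing with inventory gains is NP-hard. Its proof encodes the capacities of a hard classical instance in gains that vary over time and from instance to instance. Fixed gains cannot carry this information. Here it is carried by the demands. When $\mu\eta\neq1$, a change in demand has different consequences for a plan that is holding stock and for a plan that is in backlog. This difference is used as the weight of a knapsack item.

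Other related work concerns models without capacities or without gains. Hsu (2000, 2003) gives polynomial algorithms for uncapacitated problems with perishable stock, including backlogging. Mehiri, Absi and Suzanne (2026) explain many polynomial cases of capacitated lot sizing by the existence of a small grid of cumulative production levels. The algorithm given here starts from the regeneration intervals of Florian and Klein (1971), but has to handle exponentially many stock levels. It does so with lexicographic orderings, as used for superincreasing knapsacks (see, e.g., Gupte, 2016), and with piecewise linear value functions, as used by Chen, Hearn and Lee (1994). The bounds on formulations use the midpoint argument of Jeroslow (1975) and Kaibel and Weltge (2015), and a theorem of Göös, Jain and Watson (2018).

Section 2 formulates the problem and shows that the scaling does not extend. Section 3 gives the main construction, and Section 4 derives the lower bounds from it. Extreme gains are treated in Section 5, and Section 6 concludes.

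## 2 Formulation

Let $N=\{1,\dots,n\}$ with $n\ge2$, and choose units so that the capacity is one. The demands $d_t$ are positive rationals. The production, setup, holding and backlogging costs $p_t,f_t,h_t,b_t$ are nonnegative rationals. With variables for production, setup, inventory and backlog, the model of Waterer (2006, Section 4.3) is

$$
\begin{array}{lll}
(1)\quad\text{minimize} & \sum_{t\in N}(p_tx_t+f_ty_t+h_ts_t+b_tr_t)\\
(2)\quad\text{subject to} & \mu s_{t-1}+\eta r_t+x_t=d_t+s_t+r_{t-1}, & t\in N\\
(3) & x_t\le y_t, & t\in N\\
(4) & s_0=s_n=r_0=r_n=0,\\
(5) & x_t,s_t,r_t\ge0,\quad y_t\in\{0,1\}, & t\in N.
\end{array}
$$

The discrete problem DLS-CC-{B,G} has equality in (3). The problem WW-CC-{B,G} is restricted to Wagner-Whitin costs, which means that $p_t+h_t\ge\mu p_{t+1}$ and $p_{t+1}+b_t\ge\eta p_t$ for all $t<n$. These conditions hold whenever $\mathbf p=\mathbf 0$.

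Let $X$ be the set of $\mathbf x\in\mathbb R^n$ for which (2) and (4) have a solution with $\mathbf s,\mathbf r\ge\mathbf 0$. Then $Y=X\cap\{0,1\}^n$ is the set of setup vectors that are feasible at full capacity. These definitions, the two symmetries that follow, and Proposition 1 apply to demands of any sign.

*Reversal* numbers the periods backwards and exchanges inventory with backlog. It turns (2) into the same system with gains $(\eta,\mu)$. *Complementation* is the substitution

$$x'_t=1-x_t,\qquad d'_t=1-d_t,\qquad s'_t=\eta r_t,\qquad r'_t=\mu s_t .$$

It turns (2) into the same system with gains $(1/\eta,1/\mu)$. Both operations act on $X$ and $Y$ by symmetries of the unit cube. They preserve moderateness, the condition $\mathbf d\in(0,1)^n$, and the condition that $s_tr_t=0$ for all $t$. Complementation exchanges the cases $\mu\eta<1$ and $\mu\eta>1$.

Let $g(z)=\mu z$ for $z\ge0$ and $g(z)=z/\eta$ for $z<0$. The *net stocks* of a vector $\mathbf x$ are defined by

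$$z_0=0,\qquad z_t=g(z_{t-1})+x_t-d_t,\quad t\in N.\tag{6}$$

The final net stock $z_n(\mathbf x)$ is increasing in each $x_t$.

Suppose that $\mu\eta<1$, so that $g(z)=\min\{\mu z,z/\eta\}$. Given a solution of (2) and (4) with $\mathbf s,\mathbf r\ge\mathbf 0$, let $\zeta_t=s_t-\eta r_t$. The quantity $\mu s_t-r_t$ is at most $\mu\zeta_t$ and at most $\zeta_t/\eta$. Hence (2) gives $\zeta_t\le g(\zeta_{t-1})+x_t-d_t$. By induction $\zeta_t\le z_t$, and so $z_n\ge\zeta_n=0$.

Conversely, suppose that $z_n\ge0$. For $t<n$, let $s_t=\max\{z_t,0\}$ and $r_t=\max\{-z_t,0\}/\eta$. This satisfies (2) except for an excess of $z_n$ in period $n$. The excess is removed by adding $z_n/(1-\mu\eta)$ to $r_{n-1}$, and $\eta$ times this amount to $s_{n-1}$.

**Proposition 1.** *If $\mu\eta<1$, then $X=\{\mathbf x: z_n(\mathbf x)\ge0\}$. If moreover $z_n(\mathbf x)=0$, then the stocks can be chosen with $s_tr_t=0$ for all $t$.* □

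This already rules out a scaling. Let $\mu\eta<1$ and $\mathbf d\in(0,1)^n$. Expanding (6) shows that $X$ is described by the inequalities

$$\sum_{t\in N}\Big(\prod_{i=t}^{n-1}\lambda_i\Big)(x_t-d_t)\ge0,\qquad \boldsymbol\lambda\in\{\mu,1/\eta\}^{n-1}.$$

These are feasibility conditions of the kind known for generalized networks (Hassin, 1981). Their hyperplanes are distinct. Given $\boldsymbol\lambda$, choose small numbers $z_1,\dots,z_{n-1}$, positive where $\lambda_t=\mu$ and negative elsewhere. Put $z_n=0$ and solve (6) for $\mathbf x$. This point lies in $(0,1)^n$, and near it $X$ coincides with the half-space belonging to $\boldsymbol\lambda$. Thus every one of the inequalities defines a facet of $X\cap[0,1]^n$. Complementation gives the same count for $\mu\eta>1$. By contrast, the feasible production vectors of an instance of LS-C-B form the intersection of a box with one hyperplane.

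**Theorem 1.** *If $\mu\eta\ne1$ and $\mathbf d\in(0,1)^n$, then the feasible production vectors form a full-dimensional polytope with at least $2^{n-1}$ facets. No scaling of the variables maps them onto the feasible production vectors of an instance of LS-C-B.* □

## 3 A polynomial construction

By the two symmetries, any moderate pair with $\mu\eta\neq1$ can be brought to one with $\mu\eta<1$ and $\eta<1$. Then $\mu<2$, as otherwise the pair would be extreme. In this section it is therefore assumed that $\alpha=\mu$ and $\beta=1/\eta$ satisfy

$$\alpha<\beta,\qquad \alpha<2,\qquad \beta>1.\tag{7}$$

A block of periods of constant length will be built that offers a choice between two production plans. The plans act on the net stock as two affine maps with different slopes, and their constant terms can be prescribed through the demands.

### 3.1 Two plans that meet

Suppose that one plan has net stock $-\theta\le0$ and another has net stock $\Delta-\theta$. After the gains are applied, the second plan leads by

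$$G_\theta(\Delta)=g(\Delta-\theta)+\beta\theta=\min\{\beta\Delta,\ \alpha\Delta+(\beta-\alpha)\theta\}.$$

It is claimed that a lead of one batch can be used up exactly by omitting later batches. That is, there exist a rational $\theta\in(0,1/\beta)$, an integer $\ell\ge2$, and $\chi_2,\dots,\chi_\ell\in\{0,1\}$ such that the sequence

$$\Delta_1=1,\qquad \Delta_t=G_\theta(\Delta_{t-1})-\chi_t\tag{8}$$

has $\Delta_\ell=0$.

If $\alpha<1$, take $\theta=(1-\alpha)/(\beta-\alpha)$, $\ell=2$ and $\chi_2=1$. Then $G_\theta(1)=1$, and $\beta\theta<1$ because $\beta>1$. For example, $\mu=\eta=1/2$ gives $\theta=1/3$. A net stock of $2/3$ decays to $1/3$, while a net stock of $-1/3$ becomes $-2/3$ and is raised to $1/3$ by one batch.

If $1\le\alpha<2$, choose a rational $\bar\theta\in(0,1/\beta)$ with $G_{\bar\theta}(1)=\alpha+(\beta-\alpha)\bar\theta<2$. Run (8) with parameter $\bar\theta$, setting $\chi_t=1$ whenever this leaves a nonnegative value, as in the greedy expansions of Rényi (1957). The resulting sequence $\bar\Delta_t$ stays in $[0,1]$. Let $\Delta^0_t$ be the sequence with the same $\chi_t$ and with parameter $0$. It eventually becomes negative, for the following reasons.

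- Suppose that $\alpha>1$. Since $G_{\bar\theta}\ge G_0=g$, and $g$ has slopes at least $\alpha$, it follows that $\bar\Delta_t-\Delta_t^0\ge\alpha^{t-2}(\beta-\alpha)\bar\theta$ for $t\geq 2$. This eventually exceeds one.
- Suppose that $\alpha=1$. Then $\chi_2=1$, $\Delta^0_2=0$ and $\bar\Delta_2>0$. Until $\chi_t$ next equals one, $\Delta_t^0$ stays at zero and $\bar\Delta_t$ grows by at least $(\beta-1)\min\{\bar\Delta_2,\bar\theta\}$ per step. So there is a next index $t$ with $\chi_t=1$, and there $\Delta^0_t=-1$.

Fix $\ell$ with $\Delta^0_\ell<0$. With the $\chi_t$ held fixed, $\Delta_\ell$ is a continuous piecewise linear function of $\theta$ with rational coefficients. It is negative at $0$ and nonnegative at $\bar\theta$. Its least zero in $(0,\bar\theta]$ is rational, which proves the claim.

In either case, let $K=\{t\in\{2,\dots,\ell\}:\chi_t=1\}$. This set is nonempty, because $G_\theta$ maps positive numbers to positive numbers.

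### 3.2 A block of periods

Fix an integer $L>\ell$ with $\beta^L-1>\beta^\ell$, and put $\chi_t=\Delta_t=0$ for $\ell<t\le L$. Fix a rational $\theta'$ with $\theta<\theta'<\min\{\beta\theta,1/\beta\}$. For $1\le t<L$, let $\theta_t=\theta'$ if $\Delta_t=\theta$, and let $\theta_t=\theta$ otherwise. Let $\theta_0=\theta_L=\theta/(2\beta)$.

Then $\theta_1=\theta$, and $\theta_t\ne\Delta_t$ for $1\le t\le L$. Also $G_{\theta_t}(\Delta_t)=G_\theta(\Delta_t)$ for $1\le t<L$, since $G_{\theta'}(\theta)=\beta\theta=G_\theta(\theta)$.

A *block* consists of $L$ periods with nominal demands

$$\bar d_1=\theta/2,\qquad \bar d_t=1-\beta\theta_{t-1}+\theta_t,\quad 2\le t\le L.$$

These lie in $(0,1)$, because $\theta_t<\beta\theta_{t-1}<1$ for $2\le t\le L$. The *late plan* is $(0,1,\dots,1)$ and the *early plan* is $(1,1-\chi_2,\dots,1-\chi_L)$.

Suppose that the block is entered with net stock $-\theta_0$. By (6), (8) and induction, the net stock in position $t$ is $-\theta_t$ under the late plan and $\Delta_t-\theta_t$ under the early plan. None of these values is zero, and both plans leave the block with net stock $-\theta_0$.

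Now reduce the first demand by $\beta\sigma$ and the last demand by $\tau$, and enter with net stock $-\theta_0+e$. If $e$, $\sigma$ and $\tau$ are small, then no net stock changes sign. The block is then left with net stock

$$
-\theta_0+A(e+\sigma)+\tau\quad\text{(early plan)},\qquad -\theta_0+B(e+\sigma)+\tau\quad\text{(late plan)}.\tag{9}
$$

Here $B=\beta^L$ and $A=\alpha^i\beta^{L-i}$, where $i$ is the number of positions $1\le t<L$ with $\Delta_t>\theta_t$. Position 1 is one of these, so $0<A<B$.

Fix a rational $\delta>0$ that satisfies

$$\delta+\frac{\beta\delta}{\beta-1}+\frac1{\beta^L-1}<\beta^{-\ell}\tag{10}$$

and is so small that two further conditions hold whenever $|e|,|\sigma|,|\tau|\le\delta$. First, (9) is valid. Second, the numbers

$$\bar d_1-\beta\sigma,\qquad \bar d_1+\theta/2-\beta\sigma,\qquad \bar d_L-\tau,\qquad \bar d_L-\theta_0-\tau$$

lie in $(0,1)$, as they do when $\sigma=\tau=0$. Everything fixed so far depends only on $\mu$ and $\eta$.

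### 3.3 A sequence of blocks

Let rationals $a_j$ and $a'_j$ be given for $j=1,\dots,m$. For $\mathbf w\in\{0,1\}^m$, define

$$e_0=0,\qquad e_j=\begin{cases}Ae_{j-1}+a_j&\text{if }w_j=1,\\ Be_{j-1}+a_j'&\text{if }w_j=0.\end{cases}\tag{11}$$

For $\varepsilon>0$, let $\sigma_j$ and $\tau_j$ solve

$$A\sigma_j+\tau_j=\varepsilon a_j,\qquad B\sigma_j+\tau_j=\varepsilon a'_j.$$

This is possible because $A\ne B$. Since $|e_j|\le B^m\sum_i(|a_i|+|a_i'|)$, a rational $\varepsilon$ of polynomial encoding length can be computed such that $|\sigma_j|$, $|\tau_j|$ and $\varepsilon|e_j|$ are at most $\delta$ for all $j$ and $\mathbf w$.

Concatenate $m$ blocks, perturbing block $j$ by $\sigma_j$ and $\tau_j$, and let $n=mL$. Finally, increase $d_1$ by $\theta/2$ and decrease $d_n$ by $\theta_0$. The first adjustment has the same effect as starting from net stock $-\theta_0$. The second adds $\theta_0$ to $z_n$. All demands lie in $(0,1)$.

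Let $\mathbf y(\mathbf w)$ follow the early plan in block $j$ if $w_j=1$, and the late plan if $w_j=0$. This is an affine function of $\mathbf w$. By (9) and induction, $z_n(\mathbf y(\mathbf w))=\varepsilon e_m$.

It remains to exclude other plans. Suppose that $\mathbf y\in\{0,1\}^n$ follows one of the two plans in every block before block $j$. Suppose also that in block $j$ it has no setup in position 1 and no setup in some position of $K$. Number the periods from the start of block $j$ as $1,\dots,T$, and let $\mathbf y^0$ be the repeated late plan. Let $D_t$ be the net stock under $\mathbf y$, before the adjustment of $d_n$, minus the nominal value $-\theta_{t\bmod L}$. Then $|D_0|\le\delta$ and $D_T=z_n(\mathbf y)$. Since $g(z)\le\beta z$,

$$D_t\le\beta D_{t-1}+(y_t-y^0_t)+\beta\delta .$$

The difference $y_t-y_t^0$ equals $-1$ for some $t\le\ell$, and it can be positive only for $t=L+1,2L+1,\dots$. Therefore

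$$\beta^{-T}D_T\le\delta+\frac{\beta\delta}{\beta-1}+\frac1{\beta^L-1}-\beta^{-\ell}.$$

This is negative by (10). By Proposition 1, $\mathbf y\notin Y$.

**Proposition 2.** *Under (7), given rationals $a_j,a'_j$ for $j=1,\dots,m$, demands in $(0,1)$ for $mL$ periods can be computed in polynomial time such that*

1. *$z_n(\mathbf y(\mathbf w))=\varepsilon e_m$ for all $\mathbf w$, with $\varepsilon>0$, so that $\mathbf y(\mathbf w)\in Y$ if and only if $e_m\ge0$, and*
2. *if $\mathbf y\in Y$ follows one of the two plans in each block before block $j$, then for every $t\in K$ it has a setup in position 1 or position $t$ of block $j$.* □

## 4 Implications of the construction

### 4.1 Knapsack sets

Let $c_0,c_1,\dots,c_k$ be nonnegative integers with $c_0\le c=\sum_{i=1}^kc_i$, and let

$$Q=\Big\{\mathbf u\in\{0,1\}^k:\ \sum_{i=1}^kc_iu_i\ge c_0\Big\}.$$

It will be shown that $\operatorname{conv}(Q)$ is a projection of a face of $\operatorname{conv}(Y)$. Assume (7). Each item is represented by two blocks, of which exactly one is to be early, so that the combined slope is $AB$ whichever is chosen.

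Let $\rho=B/A>1$ and $R_k=1$. For $i=k,\dots,1$, let $M_i=R_i+\rho c$ and $R_{i-1}=\rho(R_i+M_i+c)$. These numbers have polynomial encoding length. In (11), take $m=2k$ and

$$a_{2i-1}=(AB)^i(M_i+c_i)/B,\qquad a'_{2i-1}=a_{2i}=0,\qquad a'_{2i}=-(AB)^iM_i .$$

The numbers $E_i=e_{2i}/(AB)^i$ satisfy $E_0=0$ and

$$
E_i=\begin{cases}
E_{i-1}+c_i&\text{if }(w_{2i-1},w_{2i})=(1,0),\\
E_{i-1}&\text{if }(w_{2i-1},w_{2i})=(0,1),\\
\rho E_{i-1}-M_i&\text{if }(w_{2i-1},w_{2i})=(0,0),\\
(E_{i-1}+M_i+c_i)/\rho&\text{if }(w_{2i-1},w_{2i})=(1,1).
\end{cases}\tag{12}
$$

Subtract $(AB)^kc_0$ from both $a_{2k}$ and $a'_{2k}$, and apply Proposition 2. With $E_k$ still defined by (12), $\mathbf y(\mathbf w)\in Y$ if and only if $E_k\ge c_0$.

Suppose that each item before item $i$ has exactly one early block, and that item $i$ has none. Then $E_{i-1}\le c$, so $E_i\le\rho c-M_i=-R_i$. Whenever $E_{l-1}\le-R_{l-1}$, each of the four cases in (12) gives

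$$E_l\le E_{l-1}/\rho+M_l+c\le-R_l .$$

Hence $E_k<0$ and $\mathbf y(\mathbf w)\notin Y$.

Now make a list of pairs of periods. First, for $j=1,\dots,2k$ in turn, list the pairs consisting of positions 1 and $t$ of block $j$, for $t\in K$. Then, for $i=1,\dots,k$ in turn, list the pair consisting of the first periods of blocks $2i-1$ and $2i$.

If $\mathbf y\in Y$ has exactly one setup in every pair that precedes a given pair, then it has at least one setup in the given pair. To see this, add a setup in every period that belongs to no pair. The vector stays in $Y$, because $z_n$ is increasing. Any block with exactly one setup in each of its own pairs now follows one of the two plans. For pairs of the first kind the assertion is then part 2 of Proposition 2. For pairs of the second kind it follows from the bound on $E_k$ just derived.

Let the list have $J$ pairs, and define the linear function

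$$\varphi(\mathbf y)=\sum_{i=1}^J2^{J-i}\,(\text{number of setups in pair }i).$$

Let $Y^*$ consist of the vectors in $Y$ with exactly one setup in every pair. On $Y^*$, $\varphi=2^J-1$. For any other vector in $Y$, the first pair $i$ without exactly one setup has two. This adds $2^{J-i}$, while the later pairs can subtract at most $2^{J-i}-1$. Thus $\varphi\ge2^J$ on $Y\setminus Y^*$, and $\operatorname{conv}(Y^*)$ is a face of $\operatorname{conv}(Y)$.

Let $u_i(\mathbf y)$ be the setup variable of the first period of block $2i-1$. Adding setups as above turns any $\mathbf y\in Y^*$ into a vector $\mathbf y(\mathbf w)\in Y$ with $E_k=\sum_ic_iu_i(\mathbf y)$. Hence $\mathbf u(\mathbf y)\in Q$. Conversely, each $\mathbf u\in Q$ is obtained from $\mathbf w=(u_1,1-u_1,\dots,u_k,1-u_k)$. The symmetries of Section 2 carry the conclusion to the other moderate pairs.

**Proposition 3.** *For fixed moderate gains with $\mu\eta\ne1$, demands in $(0,1)$ for $O(k)$ periods can be computed in polynomial time such that $\operatorname{conv}(Q)$ is an affine image of a face of $\operatorname{conv}(Y)$.* □

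### 4.2 Computational complexity

The subset sum problem asks whether $\sum_ic_iu_i=c_0$ has a 0–1 solution. It is NP-complete (Garey and Johnson, 1979), and it may be assumed that $c_0\le c$.

Under (7), take the demands of Section 4.1, let $\mathbf p=\mathbf h=\mathbf b=\mathbf 0$, and define nonnegative integer setup costs and a bound $F$ by

$$\mathbf f\cdot\mathbf y=(c+1)\varphi(\mathbf y)+\sum_{i=1}^kc_iu_i(\mathbf y),\qquad F=(c+1)(2^J-1)+c_0 .$$

A vector in $Y$ costs at most $F$ if and only if it lies in $Y^*$ and has $\sum_ic_iu_i(\mathbf y)=c_0$. Since $z_n$ is increasing, $Y$ is the set of feasible setup vectors whether or not equality is required in (3). This proves NP-hardness of all three problems under (7). Reversal extends it to every moderate pair with $\mu\eta<1$.

Now suppose that $\mu\eta>1$. Construct $\mathbf d'$, $\mathbf f'$ and $F$ as above for the gains $(1/\eta,1/\mu)$, and let $X'$, $Y'$ and $z_n'$ refer to that instance. Take $\mathbf d=\mathbf 1-\mathbf d'$, so that $X=\mathbf 1-X'$ and $Y=\mathbf 1-Y'$. Multiplying (2) by $\mu^{-t}$ and summing gives

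$$\sum_{t\in N}(\mu\eta-1)\mu^{-t-1}r_t=\sum_{t\in N}\mu^{-t}(d_t-x_t).$$

For a number $M$ to be chosen, let

$$\mathbf p=\mathbf h=\mathbf 0,\qquad b_t=M(\mu\eta-1)\mu^{-t-1},\qquad f_t=M\mu^{-t}-f'_t.$$

With the constant $Z=\sum_t(M\mu^{-t}d_t-f'_t)$, the cost of a feasible solution is

$$Z+\mathbf f'\cdot(\mathbf 1-\mathbf y)+M\sum_{t\in N}\mu^{-t}(y_t-x_t).\tag{13}$$

Let $D$ be the product of the denominators of the demands and the $n$th powers of the denominators of $\mu$ and $1/\eta$. It is a common denominator for the values of $z_n'$ on $\{0,1\}^n$. Let $\Lambda=\max\{1,\mu\}^n$. This is a Lipschitz constant for $z_n'$ in the $1$-norm, and $\mu^{-t}\ge1/\Lambda$ for all $t\in N$.

If a feasible solution has $\mathbf y\notin Y$, then $z'_n(\mathbf 1-\mathbf y)\le-1/D$, whereas $z_n'(\mathbf 1-\mathbf x)\ge0$. The last term of (13) is then at least $M/(D\Lambda^2)$. Choose

$$M=D\Lambda^2\Big(1+F+\sum_tf'_t\Big).$$

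All costs are now nonnegative, and a solution with $\mathbf y\notin Y$ costs more than $Z+F$. If $\mathbf y\in Y$, then $\mathbf x=\mathbf y$ is feasible and makes the last term of (13) zero. Hence a solution of cost at most $Z+F$ exists if and only if some vector in $Y'$ has $\mathbf f'$-cost at most $F$. This holds with or without equality in (3).

**Theorem 2.** *For every fixed pair of moderate rational gains with $\mu\eta\neq1$, the problems LS-CC-{B,G}, WW-CC-{B,G} and DLS-CC-{B,G} are NP-hard. If $\mu\eta<1$, this holds with setup costs alone.* □

The model allows inventory and backlog in the same period, but the hardness does not depend on this. A solution of the subset sum problem gives $z_n=0$ in Section 4.1. By Proposition 1 and the symmetries, the cost bound is then met with $s_tr_t=0$ for all $t$. So Theorem 2 remains true if this condition is imposed.

### 4.3 The size of formulations

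Consider first descriptions of $Y$ in the setup variables alone. Assume (7), and divide $m=3k$ blocks into consecutive triples. In every triple, let the three numbers $a'_j$ be zero, and let the three numbers $a_j$ be

$$1,\qquad (B-A)/2,\qquad -A(A+B)/2 .$$

Under (11), each choice of $\mathbf w$ on a triple acts as an increasing affine map. The choices $000$ and $111$ map zero to zero. The choices $010$ and $101$ map zero to $B(B-A)/2$ and $A(B-A)/2$, which are positive. Consequently, a vector $\mathbf w$ built from these four choices has $e_m=0$ if it uses only the first two, and has $e_m>0$ otherwise.

Subtract the least of these positive values from $a_m$ and $a'_m$, and apply Proposition 2. The $2^k$ vectors $\mathbf y(\mathbf w)$ with $\mathbf w\in\{000,111\}^k$ lie outside $Y$. Any two of them differ in some triple. Replacing this triple by $010$ in one and by $101$ in the other gives two members of $Y$ with the same sum. Hence an inequality that is valid for $Y$ cuts off at most one of the $2^k$ vectors. Here $n=3kL$.

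Next consider formulations with additional variables. The *extension complexity* of a polytope is the least number of inequalities in a linear system whose solution set projects onto it. It does not increase on passing to a face or an affine image. Göös et al. (2018, Theorem 1 and the remark following it) give a family of bounded degree graphs on $v$ nodes whose independent set polytopes have extension complexity $2^{\Omega(v/\log v)}$.

This bound transfers to knapsack sets in the standard way (see Pokutta and Van Vyve, 2013). For each edge $ij$, write $u_i+u_j+u_{ij}=1$ with a binary slack variable $u_{ij}$. Multiply these equations by distinct powers of four and add them. Each left-hand side is at most three, so the result is a single equation $\sum_ic_iu_i=c_0$ in $O(v)$ variables with the same 0–1 solutions. It defines a face of $\operatorname{conv}(Q)$ that projects onto the independent set polytope, and Proposition 3 applies. Finally, $\operatorname{conv}(Y)$ is a projection of the face $\mathbf x=\mathbf y$ of the convex hull of (2)–(5).

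**Theorem 3.** *Fix moderate rational gains with $\mu\eta\ne1$. Each of the following holds for infinitely many $n$, with constants that depend on the gains.*

1. *There is $\mathbf d\in(0,1)^n$ such that every system of linear inequalities in $\mathbf y$ whose set of 0–1 solutions is $Y$ has $2^{\Omega(n)}$ inequalities.*
2. *There is $\mathbf d\in(0,1)^n$ such that both $\operatorname{conv}(Y)$ and the convex hull of (2)–(5) have extension complexity $2^{\Omega(n/\log n)}$.* □

## 5 A polynomial algorithm for extreme gains

It remains to show that moderateness cannot be dropped from Theorems 2 and 3. Let the gains be extreme, with $\mu\eta\ne1$. By reversal, assume that $\mu\ge2$ and $\eta\le1/2$. Both slopes of $g$ are then at least two.

If two 0–1 production vectors first differ in period $t$, then their net stocks differ by one in that period. A lead of at least one is at least doubled in the next period, and is then reduced by at most one. This proves the following.

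> $(*)$ Order the 0–1 vectors lexicographically, with the earliest period most significant. Every net stock is nondecreasing in this order, and the last net stock increases by at least one from each vector to the next.

If $\mu\eta<1$, then $(*)$ and Proposition 1 show that $Y$ is defined by a single lower bound on $\sum_t2^{n-t}y_t$. If $\mu\eta>1$, then complementation shows that it is defined by a single upper bound. The convex hull of such a superincreasing knapsack set has $O(n)$ facets (see, e.g., Gupte, 2016). Minimizing (1) requires more work, as the cost of a batch depends on the signs of the later net stocks.

### 5.1 Regeneration intervals

Fix an optimal $\mathbf y$ and take an optimal vertex of the remaining linear program. Cut the horizon after every period $t$ with $s_t=r_t=0$, and consider one of the resulting intervals $\{k,\dots,l\}$.

The columns in (2) of the variables that lie strictly between their bounds are linearly independent. The interval has $l-k+1$ rows, and at least one of $s_t,r_t$ is positive for each $k\le t<l$. This leaves room for at most one further such variable. So, for some period $j$, the plan on the interval has one of two forms.

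(a) All $x_t$ with $t\ne j$ are binary, and $s_tr_t=0$ for all $t$.

(b) All $x_t$ are binary, $j<l$, and $s_tr_t=0$ for all $t\ne j$.

It suffices to find a cheapest plan of each form for each triple $k\le j\le l$, with no stock entering or leaving the interval. A shortest path computation then combines the intervals. Since $\mathbf f\ge\mathbf 0$, it may be assumed that $y_t=x_t$ wherever $x_t$ is required to be binary. In form (a), both values of $y_j$ are tried.

The *left vector* is $(x_k,\dots,x_{j-1})$ in form (a) and $(x_k,\dots,x_j)$ in form (b). It determines net stocks by (6), starting from $z_{k-1}=0$. Let $z$ be the last of these. The *right vector* is $(x_{j+1},\dots,x_l)$. It determines the quantities $q_t=r_{t-1}-\mu s_{t-1}$ by

$$q_{l+1}=0,\qquad q_t=\bar g(q_{t+1})+x_t-d_t,\quad t=l,\dots,j+1,$$

where $\bar g(q)=\eta q$ for $q\ge0$ and $\bar g(q)=q/\mu$ for $q<0$. Let $q=q_{j+1}$. The remaining variables are given by

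$$\text{(a)}\quad x_j=d_j-g(z)-\bar g(q),\qquad\qquad \text{(b)}\quad s_j=\frac{z+\eta q}{1-\mu\eta},\quad r_j=\frac{\mu z+q}{1-\mu\eta}.$$

Up to a constant, the cost is therefore the sum of a left cost and a right cost. Each consists of terms $(f_t+p_t)x_t$, together with terms in a single $z_t$ or $q_t$ that are continuous and linear on each side of zero.

The two vectors are linked only by two conditions. In form (a) these are the lower and upper bounds on $x_j$, which coincide in the discrete problem. In form (b) they are $s_j\ge0$ and $r_j\ge0$. Each condition can be written as $z\ge\psi(q)$ or $z\le\psi(q)$, where $\psi$ is continuous, decreasing and piecewise linear, with slopes at most $1/2$ in absolute value.

Let $I_t$ be the interval between the values of $q_t$ for the all-zero and all-one right vectors. It contains every value of $q_t$. As the slopes of $\bar g$ are at most $1/2$, the lengths satisfy $|I_t|\le|I_{t+1}|/2+1$, and so $|I_t|<2$. Thus each of the two intervals $\psi(I_{j+1})$ has length less than one. By $(*)$, at most two left vectors have $z$ in one of these intervals. Call them *exceptional*.

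For any other left vector, each linking condition holds either for all $q\in I_{j+1}$ or for none. The left vectors for which both conditions hold throughout $I_{j+1}$ form an interval of the lexicographic order. This interval and the exceptional vectors are found by binary search. For a given exceptional vector, the linking conditions restrict $q$ to a closed interval.

Two tasks remain. The first is to minimize the left cost over a lexicographic interval. The second is to minimize the right cost subject to $q\in I$, where $I$ is a nonempty closed interval, possibly the whole line.

### 5.2 The left cost

By $(*)$, each $z_t$ passes from negative to nonnegative at most once along the lexicographic order. Binary search therefore divides the given interval into at most $n+1$ subintervals on which all signs are constant. Each subinterval is a union of at most $2n$ sets that are obtained by fixing an initial segment of the vector and leaving the rest free. On each such set the net stocks, and hence the cost, are affine functions of the free variables. The minimum is read off from the signs of their coefficients.

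### 5.3 The right cost

Replace the condition $q\in I$ by a penalty $M\operatorname{dist}(q,I)$. The possible values of $q$ and the finite endpoints of $I$ have a common denominator of polynomial encoding length, and the right costs have a bound of polynomial encoding length. So an $M$ of polynomial encoding length makes every violating vector dearer than every other vector.

Let $\omega_t(q_t)$ be the cost term in $q_t$, with $\omega_{l+1}=0$. Define continuous piecewise linear functions $V_t$ on $I_t$ by $V_{j+1}(q)=\omega_{j+1}(q)+M\operatorname{dist}(q,I)$ and

$$V_{t+1}(q)=\omega_{t+1}(q)+\min_{x\in\{0,1\}}\big\{(f_t+p_t)x+V_t(\bar g(q)+x-d_t)\big\},\quad t=j+1,\dots,l.\tag{14}$$

The required minimum is $V_{l+1}(0)$. It will be shown that these functions have few breakpoints. Let $V_t$ have $\nu_t$ breakpoints in the interior of $I_t$, of which $\kappa_t$ are *convex*, meaning that the slope increases there.

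Regard the two alternatives in (14) as functions of $\bar g(q)$. The interval $\bar g(I_{t+1})$ has length less than one, so the alternatives evaluate $V_t$ on disjoint parts of $I_t$. Together they have at most $\nu_t$ breakpoints, of which at most $\kappa_t$ are convex.

Cut the domain at the convex breakpoints. On each of the at most $\kappa_t+1$ parts, both alternatives are concave. There their minimum is concave, and it has no more linear pieces than the two have together. So the minimum has at most $\nu_t+\kappa_t+1$ breakpoints, of which at most $\kappa_t$ are convex. Composing with $\bar g$ and adding $\omega_{t+1}$ can create a breakpoint, or change the type of one, only at $q=0$. Hence

$$\kappa_{t+1}\le\kappa_t+1,\qquad \nu_{t+1}\le\nu_t+\kappa_t+2 .$$

Since $\nu_{j+1}\le3$, every $V_t$ has $O(n^2)$ pieces.

Each piece is the cost of one fixed sequence of decisions and signs, with one fixed piece of the penalty. Its coefficients therefore have polynomial encoding length, and so do the breakpoints, which are intersections of adjacent pieces. Thus the functions (14) can be computed explicitly in polynomial time, and an optimal right vector is recovered by retracing the minima.

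**Theorem 4.** *Let the gains be extreme and rational, with $\mu\eta\ne1$. With nonnegative costs, the problems LS-CC-{B,G}, WW-CC-{B,G} and DLS-CC-{B,G} are solvable in polynomial time. For all demands, $Y$ is the set of 0–1 solutions of one linear inequality, and $\operatorname{conv}(Y)$ has $O(n)$ facets.* □

## 6 Concluding remarks

For constant gains, $\mu\eta=1$ is exactly the condition under which the scaling of Waterer (2006) accommodates backlogging. For every other pair of fixed rational gains, Theorems 2 and 4 determine the complexity of the constant capacity problem with nonnegative costs. Unless P = NP, it is polynomially solvable precisely when one gain is at least $2$ and the other is at most $1/2$. Theorems 3 and 4 show, without any complexity assumption, that the same condition decides whether the set $Y$ always has a small formulation.

The reduction proves NP-hardness in the ordinary sense, and it uses demands and costs that vary over time. Fixed gains with $\mu\eta=1$ have not been classified here. For these gains the scaling produces the classical problem with geometric capacities, and the construction of Section 3 fails because $A=B$. For extreme gains, it has not been determined whether the whole convex hull of (2)–(5), including the stock variables, has an extended formulation of polynomial size.
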